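# Linear Consensus Error Determines the Dimension-Free Minimax Regret of Online Logistic and Least-Squares Learning with Distributed Features

Claude

*Autonomous unpublished manuscript*

In online learning with distributed features, each agent sees one block of every sample and communicates with its neighbors $M$ times per sample. We determine the best possible dimension-free regret, up to constant factors, on every fixed connected undirected network. The setting has per-agent norm bounds, bounded predictions, and a smooth convex loss with nonzero slope and curvature at the origin, such as the logistic or squared loss. Let $\theta(r)$ be the least mean error with which a linear rule of radius $r$ can compute the network average of bounded inputs. Once $TM$ reaches the diameter, the minimax regret over $T$ samples is
$$\Theta\Big(\sqrt{T(1+\tau/M)}\Big),\qquad \sqrt\tau=\sum_{r\ge1}\frac{\theta(r)}{\sqrt r}.$$
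The lower bound uses local dimensions larger than $T$ and holds for all randomized algorithms with messages of any size. The matching algorithm knows the network and the horizon and transmits only local inner products. Examples show that $\tau$ can stay bounded while the diameter, the typical distance, and the inverse spectral gap all diverge.

## 1. Introduction

When several agents measure different attributes of the same events, the features of each sample are spread over a network. A linear model then predicts with a sum of local inner products, and no agent can compute its gradient alone.

For a fixed dataset, this problem has been treated by diffusion [1] and by server-based methods [2]. Communication lower bounds are known for batch optimization [3] and sparse regression [4]. For streams, Hsu et al. [5] studied feature sharding and the delays it causes. An et al. [6] proposed distributed feature online gradient descent (DFOG), which runs $M$ consensus steps per sample and then takes a local gradient step. They state a bound of order $\sqrt T$ on the regret of each parameter block. The network enters that bound only through a factor of at most $16/9$. This leaves open what regret the whole model can achieve on a given network, and how large $M$ has to be.

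The closest available answers use the diameter $D$ or the spectral gap $\rho$. Exact aggregation delays the gradient by $\lceil D/M\rceil$ rounds, so delayed online learning [7, 8] gives regret $O(\sqrt{T(1+D/M)})$; see [9] for a related network model. When samples rather than features are distributed, the network factor is $\rho^{-1/4}$ up to logarithms, with lower bounds on particular graphs [10, 11]. These lower bounds do not transfer to distributed features, where every agent immediately sees the label and its own features. To our knowledge, no published result gives the optimal regret of this problem network by network.

Our contributions, under Assumptions 1–3 below, are the following.

(1) We prove a lower bound for every network, every $M$ and $T$, and every allocation of feature scales. Whenever linear averaging is inaccurate, every learning algorithm has correspondingly large regret, even if it exchanges raw data.

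(2) We match this bound with a multiscale version of DFOG. The ratio of the two bounds depends only on the loss.

(3) We deduce that regret $O(\sqrt T)$ is attainable exactly when $M=\Omega(\tau)$, provided $TM\ge D$. For equal feature scales, $\tau$ has order $N$ on a path of $N$ agents and order $\sqrt{\log N}$ on a hypercube. It is $O(1)$ on certain bounded-degree networks of diameter $\Theta(N^{2/3})$.

Section 2 sets up the problem, and Section 3 describes the algorithm. Section 4 states the bounds, Section 5 evaluates them, and Section 6 concludes. The main proofs are in the Appendix.

*Notation and terminology:* $\operatorname{dist}$ is graph distance, and $B(F,r)$ is the set of agents within distance $r$ of an agent or a set $F$. The map $\operatorname{clip}$ projects onto $[-1,1]$. For a positive probability vector $m$, we write $m(F)=\sum_{i\in F}m_i$, $\bar f=\sum_i m_if_i$, and $\langle f,g\rangle_m=\sum_i m_if_ig_i$. The norm $\|\cdot\|_m$ and the adjoint $P^*$ refer to this inner product. The averaging operator is $Jf=\bar f\,\mathbf 1$.

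## 2. Problem Formulation

**Assumption 1.** The $N$ agents form a fixed connected undirected graph of diameter $D$. Agent $i$ has features $x_{t,i}\in\mathbb R^{d_i}$ with $\|x_{t,i}\|\le X_i$ and a comparison set $W_i=\{u_i:\|u_i\|\le U_i\}$. The scales $m_i=U_iX_i$ are positive and sum to one.

Any other value of $\sum_i m_i$ can be absorbed into the loss. Agents of equal scale have $m_i=1/N$.

In round $t$, agent $i$ chooses $\omega_{t,i}$ and then observes $x_{t,i}$ and the label $y_t$. The round ends with $M\ge1$ synchronous exchanges between neighbors. The cost and the regret are
$$L_t(\omega)=Q\Big(\sum_i\omega_i^\top x_{t,i};y_t\Big),\qquad \mathrm{Reg}^T=\sum_{t=1}^TL_t(\omega_t)-\min_{u\in\prod_iW_i}\sum_{t=1}^TL_t(u).\tag{1}$$
This is the global regret of [6, Eq. (8)], with norm bounds in place of a regularizer.

Messages are unrestricted. Thus $\omega_{t,i}$ may be any bounded measurable function of a common random seed, the past labels, and
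$$\{x_{s,j}: s<t,\ \operatorname{dist}(i,j)\le(t-s)M\}.\tag{2}$$
It need not lie in $W_i$. The minimax regret $\mathrm{Reg}^*$ is the infimum over algorithms of the supremum of $\mathbb E\,\mathrm{Reg}^T$ over fixed streams.

**Assumption 2.** Each $Q(\cdot;y)$ is convex and differentiable on $\mathbb R$. On $[-1,1]$, its derivative is $\beta$-Lipschitz and at most $C$ in absolute value.

The next assumption is needed only for the lower bound.

**Assumption 3.** For some label $y_0$, the function $q=Q(\cdot;y_0)$ satisfies $q'(0)\ne0$, and $q''(0)$ exists and is positive. Also, $d_i\ge T+1$ for every $i$.

The logistic and squared losses with labels $\pm1$ meet these conditions on $Q$.

Call a real matrix $P$ *$r$-local* if $P_{ij}=0$ whenever $\operatorname{dist}(i,j)>r$. Its entries may be negative. Adjoints preserve locality, and radii add under multiplication. Define
$$\|E\|_{\infty\to1}=\max_{f,g\in[-1,1]^N}\langle g,Ef\rangle_m,\qquad \theta(r)=\min_{P\ r\text{-local}}\|P-J\|_{\infty\to1}.\tag{3}$$
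Thus $\theta(r)$ is the smallest worst-case value of $\sum_i m_i|(Pf)_i-\bar f|$. It is nonincreasing, at most one, and zero for $r\ge D$. Put $K=\lfloor\log_2T\rfloor$, $T_0=2^K$, $\theta_k=\theta(2^kM)$, and
$$\Gamma=\sum_{k=0}^K2^{k/2}\theta_k,\qquad \tau=\Big(\sum_{r\ge1}\frac{\theta(r)}{\sqrt r}\Big)^2.\tag{4}$$
The series has the form of a Maxwell–Woodroofe condition for dependent sums [12].

*Remark 1.* A lower bound in terms of $\Gamma$ faces two obstacles.

(1) The quantity $\theta$ describes linear rules, whereas an algorithm may process its observations arbitrarily. Labels cannot be hidden from it, so the difficulty must lie in correlations between distant features.

(2) Different terms of $\Gamma$ may be witnessed by different inputs. Treating them separately would lose a logarithmic factor.

## 3. Multiscale Distributed Feature Online Gradient Descent

DFOG forms one estimate of each prediction. The algorithm below keeps refining that estimate while later samples arrive.

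Let $f_{t,j}=\omega_{t,j}^\top x_{t,j}/m_j$, so that the prediction is $z_t=\bar f_t$. Let $P_k$ attain $\theta_k$. Before round $t+2^k$, agent $i$ can compute
$$\hat z^k_{t,i}=\operatorname{clip}\big((P_kf_t)_i\big)\tag{5}$$
and the corresponding increment
$$h^0_{t,i}=Q'(\hat z^0_{t,i};y_t),\qquad h^k_{t,i}=Q'(\hat z^k_{t,i};y_t)-Q'(\hat z^{k-1}_{t,i};y_t)\quad(k\ge1).\tag{6}$$
Each increment is applied to the iterate that produced it, and the results are averaged:
$$v^k_{t,i}=\omega_{t,i}-\mu_{k,i}h^k_{t,i}x_{t,i},\qquad \omega_{t,i}=\operatorname{Proj}_{W_i}\Big(\sum_k\pi_{k,i}\,v^k_{t-2^k,i}\Big).\tag{7}$$
Here $\pi_{k,i}=\mu_{k,i}^{-1}/\sum_l\mu_{l,i}^{-1}$. The step sizes are specified in Section 4.1.

**Algorithm 1: Multiscale DFOG at agent $i$.**

1. Set $v^k_{t,i}=0$ for all $k$ and all $t\le0$.
2. For $t=1,\dots,T$:
   - Choose $\omega_{t,i}$ by (7), observe $(x_{t,i},y_t)$, and form $f_{t,i}$.
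   - For $M$ steps, forward every scalar $f_{s,j}$ that is known and not yet forwarded.
   - For each level $k$ with $s=t+1-2^k\ge1$, compute $v^k_{s,i}$ from (5)–(7).

*Remark 2.* With a single delay, (7) is the replication strategy of [7]. Averaging stale iterates together with their gradients is also used in delay-tolerant batch optimization [13].

## 4. Algorithm Analysis

### 4.1. Upper Bound

The step sizes come from Grothendieck's factorization theorem.

**Lemma 1.** *For every matrix $E$, there is a positive probability vector $p$ such that, for all $f,g\in\mathbb R^N$,*
$$|\langle g,Ef\rangle_m|\le6\|E\|_{\infty\to1}\Big(\sum_ip_ig_i^2\Big)^{1/2}\Big(\sum_ip_if_i^2\Big)^{1/2}.\tag{8}$$

The classical theorem [14, Section 2] gives (8) with a constant below $2$ and separate probability vectors $p'$ and $p''$ for $g$ and $f$. Take $p=(p'+p''+m)/3$.

The next lemma handles one agent, whose index is omitted.

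**Lemma 2.** *For any vectors $g^k_t=h^k_tx_t$ and any $u\in W$, recursion (7) satisfies*
$$\sum_{t,k}(g_t^k)^\top(\omega_t-u)\le\sum_k\Big(\frac{2^kU^2}{2\mu_k}+\frac{\mu_k}2\sum_t\|g_t^k\|^2\Big).\tag{9}$$

Set $p^0=m$ and $\delta_0=C$. For $1\le k\le K$, obtain $p^k$ by applying Lemma 1 to $P_k-P_{k-1}$, and set $\delta_k=12\beta\theta_{k-1}$. Levels with $\delta_k=0$ have zero increments and are omitted. For the other levels, use
$$\mu_{k,i}=\frac{U_i^2}{p_i^k\delta_k}\sqrt{\frac{2^k}T}.\tag{10}$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with step sizes (10) satisfies, on every stream,*
$$\mathrm{Reg}^T\le(C+17\beta\Gamma)\sqrt T.\tag{11}$$

### 4.2. Lower Bound

Assumptions 1–3 are in force in this subsection. We first convert a correlation that cannot be seen locally into regret.

**Lemma 3.** *Let $n_i\in\{1,2,4,\dots,T_0\}$ and $\kappa>0$. Let $(a,b)$ be a mean-zero random vector in $[-1,1]^N\times[-1,1]^N$ with these properties:*

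*(i) If $n_i>1$ and $B_i=B(i,2n_iM)$, then $n_j\le2n_i$ for all $j\in B_i$, and $(a_j,b_j)_{j\in B_i}$ has the same law as $(-a_j,b_j)_{j\in B_i}$.*

*(ii) $\mathbb E\big[\bar b\sum_im_i\sqrt{n_i}\,a_i\big]\ge\kappa\sum_im_i\sqrt{n_i}$.*

*Then $\mathrm{Reg}^*\ge c\sqrt T\sum_im_i\sqrt{n_i}$, where $c>0$ depends only on $Q$ and $\kappa$.*

We apply this lemma in two ways. Set $\varepsilon_0=1/30000$ and
$$\Phi=\max_{m(S)\ge1/2}\sum_im_i\sqrt{\min\{T_0,\,1+\operatorname{dist}(i,S)/M\}}\ \ge1.\tag{12}$$

**Lemma 4.** *There is $c>0$, depending only on $Q$, such that:*

*(a) $\mathrm{Reg}^*\ge c\,\Phi\sqrt T$.*

*(b) If $n\le T_0$ is a power of two and $\theta(4nM)>\varepsilon_0$, then $\mathrm{Reg}^*\ge c\sqrt{nT}$.*

Two graph lemmas show that these constructions account for all of $\Gamma$. They use the concentration function of the network [15], written as
$$\alpha(\ell)=\max\{m(F):m(B(F,\ell))\le1/2\}.\tag{13}$$
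The first lemma says that once the consensus error is below $\varepsilon_0$, it decays exponentially, apart from the mass of remote agents.

**Lemma 5.** *If $\theta(r)\le\varepsilon_0$, then for all integers $s,\ell\ge0$,*
$$\theta(sr+2\ell)\le16\cdot2^{-s}+2\alpha(\ell).\tag{14}$$

The second says that a single set $S$ in (12) captures the remote agents at all scales.

**Lemma 6.** $\sum_{k=0}^K2^{k/2}\alpha(2^kM)\le30\,\Phi$.

**Theorem 2.** *Under Assumptions 1–3, there is $c>0$, depending only on $Q$, such that for every network, all scales $m$, and all $M,T\ge1$,*
$$\mathrm{Reg}^*\ge c\,(1+\Gamma)\sqrt T.\tag{15}$$

**Corollary 1.** *Under Assumptions 1–3, $\mathrm{Reg}^*=\Theta((1+\Gamma)\sqrt T)$. If also $TM\ge D$, then*
$$\mathrm{Reg}^*=\Theta\Big(\sqrt{T(1+\tau/M)}\Big).\tag{16}$$
*The implied constants depend only on $Q$.*

*Remark 3.* Theorem 2 covers DFOG with any step sizes and consensus weights. On a path with equal scales and $TM\ge N$, every algorithm has worst-case regret $\Omega(\sqrt{TN/M})$, by Section 5. Hence the blockwise bound stated in [6] has no network-independent counterpart for the global regret. Comparing Theorems 1 and 2 also shows that exchanging raw features improves the minimax regret by at most a constant factor.

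### 4.3. Complexity Analysis

*4.3.1. Time Complexity.* The matrices $P_k$ and vectors $p^k$ do not depend on the data and are prepared offline; we do not bound that cost. A level $k\ge1$ is active only if $2^{k-1}M<D$. Each active level costs agent $i$ an amortized $O(d_i+N)$ operations per sample.

*4.3.2. Space Complexity.* Each agent keeps $O(1+D/M)$ local vectors, in addition to the scalars being relayed and combined.

*4.3.3. Communication Complexity.* Each link carries at most $N$ scalars per sample in each direction, whatever the feature dimension. This can exceed the $M$ scalars used by DFOG. Our optimality claim concerns communication steps, not traffic.

## 5. Examples

Take $m_i=1/N$. Three estimates suffice to evaluate $\tau$ on the networks below.

*Distance.* Choosing $P_{ij}=N^{-1}\mathbf 1\{\operatorname{dist}(i,j)\le r\}$ bounds $\theta(r)$ by the fraction of pairs at distance greater than $r$. Therefore
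$$\sqrt\tau\le\frac2{N^2}\sum_{i,j}\sqrt{\operatorname{dist}(i,j)}\le2\sqrt D.\tag{17}$$

*Spectral gap.* Let $A$ be a $1$-local symmetric doubly stochastic matrix whose eigenvalues on $\mathbf 1^\perp$ have modulus at most $1-\rho$, with $0<\rho<1$. As in Chebyshev acceleration [16], take $P=\mathsf T_r(A/(1-\rho))/\mathsf T_r(1/(1-\rho))$, where $\mathsf T_r$ is the Chebyshev polynomial. The operator norm dominates the norm in (3), so
$$\theta(r)\le2(1+\sqrt{2\rho})^{-r},\qquad\tau=O(\rho^{-1/2}).\tag{18}$$

*Separation.* If $\operatorname{dist}(F,S)>r$, testing (3) on the indicators of $F$ and $S$ gives
$$\theta(r)\ge m(F)\,m(S).\tag{19}$$

**Table 1: Orders of growth, for $M=1$ and $T\ge D$.**

| Network | $D$ | $1+\tau$ | $\mathrm{Reg}^*/\sqrt T$ |
|---|---|---|---|
| Path | $N$ | $N$ | $N^{1/2}$ |
| Square grid | $N^{1/2}$ | $N^{1/2}$ | $N^{1/4}$ |
| Hypercube | $\log N$ | $(\log N)^{1/2}$ | $(\log N)^{1/4}$ |
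| Bounded-degree expander | $\log N$ | $1$ | $1$ |
| Expander with a tail | $N^{2/3}$ | $1$ | $1$ |

For the path and the grid, use (17), and apply (19) to the two outer thirds. For the $n$-dimensional hypercube, the lazy walk has $\rho=1/n$. Its vertices of weight at most $(n-\sqrt n)/2$ and at least $(n+\sqrt n)/2$ form two sets of constant mass at distance at least $\sqrt n$. Thus (18) and (19) match. The expander entry follows from (18).

For the last row, attach a path of $L=\lfloor N^{2/3}\rfloor$ vertices to a bounded-degree expander on $N-L$ vertices. Use the expander's Chebyshev matrix, multiplied by $1-L/N$ and extended by zero. This gives $\theta(r)\le2e^{-\Omega(r)}+2L/N$. Since $D=O(L)$, we obtain $\sqrt\tau=O(1+L^{3/2}/N)=O(1)$.

On this network, typical distances are $\Omega(\log N)$. Moreover, the function "distance to the expander" has variance $\Omega(L^3/N)$ and Dirichlet form at most $L/N$ for every admissible $A$, so $\rho=O(N^{-4/3})$. The regret bounds obtained from the diameter and from the spectral gap are therefore both too large by a factor $\Omega(N^{1/3})$.

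## 6. Conclusions

Under Assumptions 1–3, the error profile of optimal linear consensus determines the minimax regret with distributed features up to constants. This identifies how many communication steps per sample each network needs for regret $O(\sqrt T)$. The lower-bound constant is small and has not been optimized. The results do not cover nonsmooth losses, a fixed strongly convex regularizer, or time-varying graphs. We do not know whether $O(M)$ scalars per link and sample suffice for the optimal rate on every network.

## Appendix

### A. Upper Bound

*Proof of Lemma 2.* Projection does not increase the distance to $u$. By convexity of the squared norm and the initialization,
$$\sum_{t=1}^T\|\omega_t-u\|^2\le\sum_k\pi_k\Big(2^kU^2+\sum_{t=1}^T\|\omega_t-\mu_kg^k_t-u\|^2\Big).$$
Expand the squares and cancel $\sum_t\|\omega_t-u\|^2$. The product $\pi_k\mu_k$ does not depend on $k$, and dividing by twice this number gives (9). ∎

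*Proof of Theorem 1.* Since $\omega_{t,i}\in W_i$, we have $f_t\in[-1,1]^N$. We claim that
$$\sum_i\frac{m_i^2(h^k_{t,i})^2}{p^k_i}\le\delta_k^2.\tag{A.1}$$
For $k=0$, this follows from $|h^0_{t,i}|\le C$. For $k\ge1$, let $E=P_k-P_{k-1}$, so that $\|E\|_{\infty\to1}\le2\theta_{k-1}$. Taking $f=f_t$ and $g_i=m_i(Ef_t)_i/p_i^k$ in (8) gives
$$\sum_i m_i^2(Ef_t)_i^2/p_i^k\le(12\theta_{k-1})^2.$$
As $|h^k_{t,i}|\le\beta|(Ef_t)_i|$, claim (A.1) follows.

Sum (9) over the agents, using (10) and (A.1). The increments telescope, so
$$\sum_{t,i}Q'(\hat z^K_{t,i};y_t)\,x_{t,i}^\top(\omega_{t,i}-u_i)\le\sum_{k=0}^K\delta_k\sqrt{2^kT}.\tag{A.2}$$
Replacing $\hat z^K_{t,i}$ by $z_t$ changes the left side by at most
$$2\beta\sum_{t,i}m_i|\hat z^K_{t,i}-z_t|\le2\beta T\theta_K\le2\sqrt2\,\beta\,2^{K/2}\theta_K\sqrt T.$$
After this replacement, the left side bounds the regret against $u$, by convexity. Since $12\sqrt2<17$, we obtain (11). ∎

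### B. Hard Streams

*Proof of Lemma 3.* We construct a reference model that no algorithm can beat in expectation, but that can be improved in hindsight.

**Step 1: balancing the distribution.** Choose $\lambda\in(0,1/4]$ so that, for $|z|\le\lambda$,
$$\frac{q'(z)}{q'(0)}\in[1/2,2],\qquad|q'(z)-q'(0)-q''(0)z|\le\frac\kappa2q''(0)|z|.$$
Put $\psi(b)=2q'(0)/q'(\lambda\bar b)\in[1,4]$ and $Z=\mathbb E\psi(b)\le4$. Define a probability law $\nu$ by
$$\mathbb E_\nu\,\varphi(a,b)=Z^{-1}\,\mathbb E\big[\varphi(a,b)+(\psi(b)-1)\varphi(0,b)\big].$$
The added part has $a=0$, so $\nu$ retains the symmetry in (i). Since $\mathbb Eb_i=0$,
$$\mathbb E_\nu[q'(\lambda\bar b)b_i]=2q'(0)Z^{-1}\mathbb Eb_i=0.\tag{B.1}$$

Let $\eta=\sum_im_i\sqrt{n_i/T_0}\le1$ and $Y=\sum_im_i\sqrt{n_i/T_0}\,a_i$. Under the original law, $|Y|\le\eta$, $\mathbb EY=0$, and $\mathbb E[\bar bY]\ge\kappa\eta$. The choice of $\lambda$ therefore gives
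$$\mathbb E_\nu[q'(\lambda\bar b)Y]=Z^{-1}\mathbb E[q'(\lambda\bar b)Y]\ge\gamma\eta,\qquad\gamma=\lambda\kappa q''(0)/8.\tag{B.2}$$

**Step 2: the stream.** Draw $(a_t,b_t)$ independently from $\nu$, and draw independent uniform signs $\xi_{i,l}$ for $1\le l\le T_0/n_i$. Let $e_0,\dots,e_{T_0}$ be orthonormal vectors in each local space. All labels equal $y_0$. For $t\le T_0$, set
$$x_{t,i}=\frac{X_i}2\big(b_{t,i}e_0+a_{t,i}\xi_{i,l}e_l\big),\qquad l=\lceil t/n_i\rceil.$$
Later features are zero and contribute no regret. The reference model $u^0_i=2\lambda U_ie_0$ predicts $\lambda\bar b_t$.

**Step 3: the current sign is hidden.** We claim that, for $l=\lceil t/n_i\rceil$,
$$\mathbb E[\xi_{i,l}\,\omega_{t,i}]=0.\tag{B.3}$$
If $n_i=1$, the sign is independent of all earlier data and of the seed.

Otherwise, split $\{1,\dots,T_0\}$ into consecutive intervals of length $\min\{2n_i,T_0\}$, and let $I$ be the one containing $t$. By (i), the blocks of length $n_j$ of each $j\in B_i$ tile $I$. By (2), $\omega_{t,i}$ depends only on the seed, the data before $I$, and the features $x_{s,j}$ with $s\in I$ and $j\in B_i$.

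Consider the collection consisting of the seed, all signs, the pairs $(a_s,b_s)$ before $I$, and $(a_{s,j},b_{s,j})$ for $s\in I$, $j\in B_i$. Negate every $a_{s,j}$ with $s\in I$, $j\in B_i$. Also negate every sign belonging to an agent of $B_i$ and a block inside $I$. By (i) and independence, the law of the collection is unchanged. All features on which $\omega_{t,i}$ can depend are unchanged as well, while $\xi_{i,l}$ is negated. This proves (B.3).

The pair $(a_t,b_t)$ is independent of $(\omega_t,\xi)$. Hence (B.1) and (B.3) give
$$\mathbb E\big[q'(\lambda\bar b_t)\,x_{t,i}^\top(\omega_{t,i}-u_i^0)\big]=0\quad\text{for every }i.$$
By convexity, $\mathbb EL_t(\omega_t)\ge\mathbb EL_t(u^0)$.

**Step 4: the comparator.** Let $\sigma=\min\{1/2,\,2\gamma/\beta\}$ and
$$u_i=u_i^0-\sigma U_i\sqrt{n_i/T_0}\sum_l\xi_{i,l}e_l.$$
Then $u_i\in W_i$, and $u$ predicts $\lambda\bar b_t-\sigma Y_t/2\in[-1,1]$. Smoothness and (B.2) yield
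$$\mathbb E[L_t(u^0)-L_t(u)]\ge\frac{\sigma\gamma\eta}2-\frac{\beta\sigma^2\eta^2}8\ge\frac{\sigma\gamma\eta}4.$$
The expected regret is thus at least $(\sigma\gamma/4)\sqrt{T_0}\sum_im_i\sqrt{n_i}$. The stream is independent of the seed, so some fixed stream gives at least this much. Finally, $T_0>T/2$. ∎

*Proof of Lemma 4.* (a) Let $S$ attain $\Phi$, and put $r_i=\operatorname{dist}(i,S)$. Let $n_i$ be the largest power of two not exceeding $\min\{T_0,\max\{1,r_i/(3M)\}\}$. For one uniform sign $\zeta$, set $a_i=\zeta$ and $b_i=\zeta\mathbf 1\{i\in S\}$.

If $n_i>1$, then $2n_iM<r_i$. Hence $b$ vanishes on $B_i$, which gives the required symmetry. Also, $r_j\le2r_i$ on $B_i$, so $n_j\le2n_i$. Condition (ii) holds with $\kappa=1/2$. Since $n_i\ge\frac18\min\{T_0,1+r_i/M\}$, Lemma 3 proves (a).

(b) Put $r=4nM$. The maximum in (3) is attained at sign vectors, so $\theta(r)$ is the value of a finite linear program. By duality, there is a random pair $(f,g)$ of sign vectors with
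$$\mathbb E\langle g,(J-P)f\rangle_m\ge\theta(r)\quad\text{for all $r$-local }P.$$
These matrices form a linear space. Consequently,
$$\mathbb E[g_if_j]=0\ \text{ if }\operatorname{dist}(i,j)\le r,\qquad\mathbb E[\bar g\bar f]>\varepsilon_0.$$

Let $(f',g')$ be a centered Gaussian vector with the same second moments. Any two agents of $B(i,2nM)$ are within distance $r$. The restrictions of $f'$ and $g'$ to this ball are therefore uncorrelated, and hence independent.

We now truncate, as in the classical Gaussian proof of Grothendieck's inequality. Fix an absolute constant $\Lambda$ such that a standard Gaussian $G$ satisfies $\|G-\Lambda\operatorname{clip}(G/\Lambda)\|_{L^2}\le\varepsilon_0/4$. Set
$$a_j=\operatorname{clip}(g'_j/\Lambda),\qquad b_j=\operatorname{clip}(f'_j/\Lambda),\qquad n_j=n.$$
Clipping is odd, so these variables have mean zero and satisfy (i).

The variables $\Lambda\bar a$ and $\Lambda\bar b$ are within $\varepsilon_0/4$ of $\overline{g'}$ and $\overline{f'}$ in $L^2$. All four have $L^2$ norm at most one. Thus $\Lambda^2\,\mathbb E[\bar a\bar b]\ge\varepsilon_0/2$, and Lemma 3 applies with $\kappa=\varepsilon_0/(2\Lambda^2)$. ∎

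### C. Structure of the Consensus Error

*Proof of Lemma 5.* We find a large set on which averaging is fast, and then route most of the mass into it.

**Step 1: a core.** We use Grothendieck factorization to pass to a submatrix of small operator norm, as in [17]. Let $P$ attain $\theta(r)$, and apply Lemma 1 to $P-J$. The set $S_0=\{i:p_i\le50m_i\}$ has mass at least $0.98$. Let $V$ be multiplication by its indicator, and put $H=V(P+P^*)V/2$.

The matrix $H$ is self-adjoint and $r$-local. In the operator norm induced by $\|\cdot\|_m$, inequality (8) gives
$$\|H-VJV\|\le300\,\varepsilon_0=0.01.$$
The only nonzero eigenvalue of the rank-one operator $VJV$ is $m(S_0)$. By Weyl's inequality, $H$ has an eigenvalue $\lambda_1\ge0.97$, and all its other eigenvalues have modulus at most $0.01$.

Let $\phi$ be a unit eigenvector for $\lambda_1$ with $\bar\phi\ge0$. It is supported on $S_0$, so
$$0.97\le\langle\phi,H\phi\rangle_m\le\bar\phi^{\,2}+0.01.$$
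Hence $\bar\phi>0.97$, and the variance of $\phi$ under $m$ is at most $0.04$. By Chebyshev's inequality, $S=\{i:\phi_i\ge1/2\}$ has mass at least $1-0.04/0.47^2>3/4$. The spectral theorem also gives, for all $f,g$,
$$\big|\langle g,(H/\lambda_1)^sf\rangle_m-\langle g,\phi\rangle_m\langle\phi,f\rangle_m\big|\le2^{-s}\|f\|_m\|g\|_m.\tag{C.1}$$

**Step 2: routing.** Form a bipartite flow problem. Each agent $i$ has supply $m_i$, and each $j\in S$ can receive $4m_j$. An arc of infinite capacity joins $i$ to $j$ when $\operatorname{dist}(i,j)\le\ell$.

A finite cut whose source side contains exactly the suppliers in $F$ has capacity at least
$$1-m(F)+4m(B(F,\ell)\cap S).$$
If $m(B(F,\ell))\le1/2$, this is at least $1-\alpha(\ell)$. Otherwise, the intersection has mass at least $1/4$, and the capacity is at least one. By the max-flow min-cut theorem, there is a flow $(\chi_{ij})$ of value at least $1-\alpha(\ell)$.

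Define an $\ell$-local matrix $R$ by
$$(Rf)_j=\frac1{m_j\phi_j}\sum_i\chi_{ij}f_i\quad(j\in S),\qquad(Rf)_j=0\quad(j\notin S).$$
Let $f\in[-1,1]^N$. The loads $w_j=\sum_i\chi_{ij}/m_j$ satisfy $w_j\le4$ and $\bar w\le1$. Since $|(Rf)_j|\le2w_j$, we have $\|Rf\|_m\le4$. Moreover, $\langle\phi,Rf\rangle_m=\sum_{i,j}\chi_{ij}f_i$ lies in $[-1,1]$ and differs from $\bar f$ by at most $\alpha(\ell)$.

The matrix $P'=R^*(H/\lambda_1)^sR$ is $(sr+2\ell)$-local. For $f,g\in[-1,1]^N$, applying (C.1) to $Rf$ and $Rg$ gives
$$|\langle g,P'f\rangle_m-\bar g\bar f|\le16\cdot2^{-s}+2\alpha(\ell).\qquad∎$$

*Proof of Lemma 6.* Write $\alpha_k=\alpha(2^kM)$, and let $F_k$ attain it. Using the complement of $B(F_k,2^kM)$ in (12) shows that
$$\alpha_k\le2^{-k/2}\Phi\qquad(0\le k\le K).\tag{C.2}$$
Let $k_0$ be the least integer with $2^{k_0/2}\ge8\Phi$, so that $2^{k_0/2}<12\Phi$. Since $\alpha_k\le1/2$ and $\sum_{j\ge0}2^{-j/2}<4$, the terms with $k\le k_0$ contribute at most $24\Phi$.

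For $k_0<k\le K$, let $G_k=B(F_k,2^{k-1}M)$. Its $2^{k-1}M$-neighborhood has mass at most $1/2$, so $m(G_k)\le\alpha_{k-1}$. By (C.2), the union of these sets has mass at most $4\cdot2^{-k_0/2}\Phi\le1/2$. Its complement $S$ is therefore admissible in (12).

If $k_0<k\le K$ and $i\in F_k$, then $\operatorname{dist}(i,S)>2^{k-1}M$. Bounding a geometric sum by four times its largest term gives, for every $i$,
$$\sum_{k_0<k\le K:\ i\in F_k}2^{k/2}\le4\sqrt2\,\sqrt{\min\{T_0,1+\operatorname{dist}(i,S)/M\}}.$$
Multiply by $m_i$ and sum over $i$. The terms with $k>k_0$ thus contribute at most $6\Phi$. ∎

### D. Completion of the Lower Bound

*Proof of Theorem 2.* Let $n$ be the largest power of two with $n\le T_0$ and $\theta(4nM)>\varepsilon_0$. If there is none, let $n=1$. Lemma 4 and $\Phi\ge1$ give
$$\mathrm{Reg}^*\ge\frac c2(\Phi+\sqrt n)\sqrt T.$$
It remains to show that $\Gamma=O(\Phi+\sqrt n)$.

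If $n=T_0$, then $\Gamma\le4\sqrt n$. Otherwise, $\theta(8nM)\le\varepsilon_0$. For $2^k\ge16n$, apply Lemma 5 with $r=8nM$, $s=2^k/(16n)$, and $\ell=2^{k-2}M$. This yields
$$\theta_k\le16\cdot2^{-2^k/(16n)}+2\alpha_{k-2}.$$
The terms of $\Gamma$ with $2^k\le8n$ sum to at most $12\sqrt n$. Hence, by Lemma 6,
$$\Gamma\le12\sqrt n+64\sqrt n\sum_{j\ge0}2^{j/2-2^j}+4\sum_{k=0}^K2^{k/2}\alpha_k\le76\sqrt n+120\,\Phi.\qquad∎$$

*Proof of Corollary 1.* The first claim combines Theorems 1 and 2.

Suppose $TM\ge D$. In the series for $\sqrt\tau$, the terms with $r<M$ sum to at most $2\sqrt M$. Those with $2^kM\le r<2^{k+1}M$ sum to at most $2^{k/2}\theta_k\sqrt M$, and those with $r\ge2^{K+1}M$ vanish. Thus $\sqrt{\tau/M}\le2+\Gamma$.

Conversely, for $k\ge1$, the terms with $2^{k-1}M<r\le2^kM$ sum to at least $\frac12\,2^{k/2}\theta_k\sqrt M$. Thus $\Gamma\le1+2\sqrt{\tau/M}$, and (16) follows. ∎
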